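\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sW}{subW}
\DeclareMathOperator{\dist}{d}

\title{A Short Proof of Saddle Point Tracking\\ with Decision-Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wood and Dall'Anese gave bounds, in expectation and in high probability, on the error with which a stochastic primal-dual algorithm tracks the equilibria of a time-varying saddle point problem with decision-dependent data. We give a short, self-contained proof. One contraction estimate both identifies the equilibria and controls the iterates. The part of the error due to noise is then bounded, at each step, by a convex combination of its previous value and the new gradient error, and both guarantees follow. The proof needs no minimax theorem, no analysis of repeated retraining, and no theory of sub-Weibull variables. It also yields the best possible confidence factor. This factor implies the published high-probability bound for every tail parameter and confidence level at which that bound is true, including all confidence levels when the tail parameter is at most $\ee\log 4\approx 3.77$. In the remaining cases we give a counterexample to the published bound.
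\end{abstract}

\section{Introduction}

Decisions that are computed from data often change the data observed next. When two competing providers post prices, for instance, demand moves in response, and the market itself evolves over the day. Wood and Dall'Anese~\cite{WD23} model such situations by the sequence of problems
\begin{equation}\label{eq:problem}
\min_{x\in\X_t}\max_{y\in\Y_t}\ \E_{w\sim D_t(x,y)}[f_t(x,y,w)],\qquad t=0,1,2,\dots,
\end{equation}
in which $\X_t\subset\R^n$ and $\Y_t\subset\R^m$ are constraint sets and $D_t(x,y)$ is the law on $\R^k$ of the data produced by the decision $z=(x,y)$. The target at time $t$ is the \emph{equilibrium point} $\bar z_t$, a decision that is optimal when the law of the data is frozen at $D_t(\bar z_t)$.

Their main result~\cite[Theorem 3.3]{WD23} concerns an algorithm that takes one projected stochastic gradient step per problem. It bounds the expected distance to $\bar z_t$ by the sum of a transient term, a drift term and a noise term. For sub-Weibull gradient errors with tail parameter $\theta$, it also asserts that the distance obeys the same bound with probability at least $1-\delta$, once the noise term is multiplied by
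\begin{equation}\label{eq:C}
C(\theta,\delta):=\Big(\frac{2\ee}{\theta}\log\frac{2}{\delta}\Big)^{\theta}.
\end{equation}

We prove this result directly from its assumptions. Beyond elementary facts about convex functions and projections, we use only Banach's fixed point theorem and Markov's inequality. One change to the statement is unavoidable, because the factor \eqref{eq:C} is too small when $\theta$ is large. Our proof produces instead
\begin{equation}\label{eq:K}
K(\theta,\delta):=\min_{p\ge1}\ p^{\theta}\delta^{-1/p},
\end{equation}
and we show that no smaller factor works. The published bound therefore follows from ours when $K\le C$, and is false when $K>C$.

\subsection{Related Work}

\textbf{Saddle Point Problems.} The monotonicity of the gradient map of a convex-concave function is classical~\cite{Roc70}. So is the idea of solving a strongly monotone variational inequality by applying Banach's theorem to a projected step, which goes back to Zarantonello~\cite{Zar60} and Lions and Stampacchia~\cite{LS67}; see also~\cite[Chapter 12]{FP03}. We use both.

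\textbf{Decision-Dependent Distributions.} Equilibrium points are the minimax version, introduced in~\cite{WD22}, of the performatively stable points of Perdomo et al.~\cite{PZMH20}. The proof in~\cite{WD23} rests on a separate theory of these points, developed in~\cite{WD22}. There, equilibria are identified with saddle points, then related to a variational inequality, and then shown to be unique by proving that repeated retraining contracts. The recent mean-square analysis of Lauand and Dall'Anese~\cite{LD26} also takes existence and uniqueness from~\cite{WD22}. For minimization, Wood, Bianchin and Dall'Anese~\cite{WBD22} bound a gradient step by varying the decision and the distribution one at a time. Our Lemma~\ref{lem:contraction} uses their splitting, and we observe that it makes the separate theory unnecessary.

\textbf{Tracking under Sub-Weibull Errors.} The closest arguments we know are those of~\cite{WD23}, of~\cite{WBD22}, and of Bastianello et al.~\cite{BMCD21} for general contractions. Each unrolls a one-step error inequality, applies closure rules for sub-Weibull variables, and invokes the equivalence between moment and tail conditions~\cite{VGNA20,WLT20}. In~\cite{VGNA20}, that equivalence is proved through an exponential series and Stirling's formula. We keep the one-step inequality, and the separation of noise from drift made in~\cite{WD23}, and drop the rest. Our last step, Markov's inequality at a well-chosen moment, is a standard device; see, e.g.,~\cite[Corollary 3.1]{VGNA20}.

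\subsection{Contributions}

\noindent\emph{(c1) One Contraction.} We derive existence, uniqueness and the fixed point property of equilibria from the estimate that the algorithm needs anyway. Lemma~\ref{lem:contraction} and Proposition~\ref{prop:fixed} take the place of Theorem 2.2, Lemma 2.3, Proposition 3.1 and the contraction argument of Theorem 3.2 in~\cite{WD23}, together with the results of~\cite{WD22} behind them. We use no minimax theorem and never differentiate an expectation.

\smallskip
\noindent\emph{(c2) One Induction.} We obtain both stochastic bounds from the convexity of $r\mapsto r^p$ (Theorem~\ref{thm:main}). This takes the place of the unrolled recursion and of Lemmas 3.4--3.6 in~\cite{WD23}.

\smallskip
\noindent\emph{(c3) The Exact Confidence Factor.} We show on a quadratic example that \eqref{eq:K} is optimal, which determines exactly when \eqref{eq:C} is valid (Section~\ref{sec:example}). The example is not needed for the proof.

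\section{Equilibrium Points}

Write $\Z_t=\X_t\times\Y_t$, and let $\Pi_t$ be the Euclidean projection onto $\Z_t$. Freezing the data at a decision $u$ gives the objective
\[
\Phi_t^u(x,y):=\E_{w\sim D_t(u)}[f_t(x,y,w)].
\]

\begin{definition}[\textbf{Equilibrium Points}]\label{def:eq}
We call $\bar z=(\bar x,\bar y)\in\Z_t$ an equilibrium point at time $t$ if
\[
\bar x\in\arg\min_{x\in\X_t}\max_{y\in\Y_t}\Phi_t^{\bar z}(x,y)
\qquad\text{and}\qquad
\bar y\in\arg\max_{y\in\Y_t}\min_{x\in\X_t}\Phi_t^{\bar z}(x,y).
\]
\end{definition}

\subsection{Theoretical Framework}

The assumptions are those of~\cite{WD23}, with the same numbering, and are imposed for every $t$. The data space $\R^k$ carries a metric $\dist$. As in that paper, the laws $D_t(u)$ have finite first moments, and the expectations defining $\Phi_t^u$ are understood to be finite. The Wasserstein distance $W_1$ between two laws is the infimum of $\E\dist(w,w')$ over their couplings. We set $g_t:=(\nabla_xf_t,-\nabla_yf_t)$.

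\begin{assumption}[\textbf{Strong Convexity and Concavity}]\label{a:convex}
For each $w$, the function $f_t(\cdot,\cdot,w)$ is continuously differentiable on $\R^{n+m}$, $\gamma$-strongly convex in $x$ and $\gamma$-strongly concave in $y$.
\end{assumption}

\begin{assumption}[\textbf{Smoothness}]\label{a:smooth}
For all $z,z'\in\R^{n+m}$ and $w,w'\in\R^k$,
\[
\norm{g_t(z,w)-g_t(z',w)}\le L\norm{z-z'},\qquad \norm{g_t(z,w)-g_t(z,w')}\le L\dist(w,w').
\]
\end{assumption}

\begin{assumption}[\textbf{Sensitivity}]\label{a:sens}
For all $u,u'\in\R^{n+m}$, $W_1(D_t(u),D_t(u'))\le\varepsilon\norm{u-u'}$.
\end{assumption}

\begin{assumption}[\textbf{Constraints}]\label{a:sets}
Both $\X_t$ and $\Y_t$ are nonempty, convex and compact.
\end{assumption}

\begin{assumption}[\textbf{Drift}]\label{a:drift}
Consecutive equilibrium points satisfy $\norm{\bar z_{t+1}-\bar z_t}\le\Delta$.
\end{assumption}

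Assumption~\ref{a:convex} enters only through one inequality. Adding the strong convexity inequalities for $f_t(\cdot,y,w)$ at $x$ and for $-f_t(x,\cdot,w)$ at $y$ gives, for $z=(x,y)$ and $z'=(x',y')$,
\begin{equation}\label{eq:tangent}
f_t(x',y,w)-f_t(x,y',w)\ \ge\ \langle g_t(z,w),z'-z\rangle+\frac\gamma2\norm{z'-z}^2 .
\end{equation}

\section{Online Algorithms}

Throughout this section, $\varepsilon L<\gamma$ and
\begin{equation}\label{eq:step}
0<\eta<\frac{\gamma-\varepsilon L}{(1+\varepsilon^2)L^2},\qquad \alpha:=\sqrt{1-\eta(\gamma-\varepsilon L)}.
\end{equation}
The rate $\alpha$ is the one in~\cite{WD23}. That paper requires $\eta<\min\{1/(\gamma-\varepsilon L),\,(\gamma-\varepsilon L)/((1+\varepsilon)^2L^2)\}$, so \eqref{eq:step} includes all of its step sizes.

\subsection{A Conceptual Primal-Dual Algorithm}

An exact primal-dual step from $z$, with the data frozen at $u$, is
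\[
T_t(z;u):=\Pi_t\big(z-\eta G_t(z;u)\big),\qquad G_t(z;u):=\E_{w\sim D_t(u)}[g_t(z,w)].
\]
The conceptual algorithm is $z_{t+1}=T_t(z_t;z_t)$. We keep the two arguments separate so that one estimate serves both the frozen problem and the algorithm.

\begin{lemma}[\textbf{Joint Contraction}]\label{lem:contraction}
Under Assumptions~\ref{a:convex}--\ref{a:sets} and \eqref{eq:step}, we have $\alpha\in(0,1)$ and
\[
\norm{T_t(z;u)-T_t(z';u')}\le\alpha\max\{\norm{z-z'},\norm{u-u'}\}\qquad\text{for all }z,z',u,u'\in\R^{n+m}.
\]
\end{lemma}

\begin{proof}
Exchanging $z$ and $z'$ changes the sign of the left side of \eqref{eq:tangent}. Adding the two versions gives $\langle g_t(z,w)-g_t(z',w),z-z'\rangle\ge\gamma\norm{z-z'}^2$. Expanding the square now shows that $z\mapsto z-\eta g_t(z,w)$ is $\rho$-Lipschitz, where $\rho^2=1-2\eta\gamma+\eta^2L^2$; note that $\rho<1$ because $\eta L^2<\gamma$. Hence
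\[
\norm{(z-\eta g_t(z,w))-(z'-\eta g_t(z',w'))}\le\rho\norm{z-z'}+\eta L\dist(w,w').
\]
Average over a coupling of $D_t(u)$ and $D_t(u')$, and take the infimum over couplings. As $\Pi_t$ is nonexpansive, we get $\norm{T_t(z;u)-T_t(z';u')}\le\rho\norm{z-z'}+\eta\varepsilon L\norm{u-u'}$. Finally, $\rho<1$ and \eqref{eq:step} give
\[
(\rho+\eta\varepsilon L)^2\le1-2\eta(\gamma-\varepsilon L)+\eta^2(1+\varepsilon^2)L^2<1-\eta(\gamma-\varepsilon L)=\alpha^2<1.\qedhere
\]
\end{proof}

\begin{proposition}[\textbf{Equilibria as Fixed Points}]\label{prop:fixed}
Under Assumptions~\ref{a:convex}--\ref{a:sets} and \eqref{eq:step}, there is exactly one equilibrium point $\bar z_t$ at time $t$, and $\bar z_t=T_t(\bar z_t;\bar z_t)$.
\end{proposition}

\begin{proof}
Fix $u\in\Z_t$. By Lemma~\ref{lem:contraction} and Banach's theorem, $T_t(\cdot\,;u)$ has a unique fixed point $z^*=(x^*,y^*)$ in $\Z_t$. Since $z^*$ is the projection of $z^*-\eta G_t(z^*;u)$, we have $\langle G_t(z^*;u),z-z^*\rangle\ge0$ for $z\in\Z_t$. Averaging \eqref{eq:tangent}, with base point $z^*$, over $w\sim D_t(u)$ therefore gives
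\[
\Phi_t^u(x,y^*)-\Phi_t^u(x^*,y)\ge\frac\gamma2\big(\norm{x-x^*}^2+\norm{y-y^*}^2\big)\qquad\text{for all }(x,y)\in\Z_t.
\]
Thus every $x\ne x^*$ has $\Phi_t^u(x,y^*)>\max_y\Phi_t^u(x^*,y)$, and every $y\ne y^*$ has $\Phi_t^u(x^*,y)<\min_x\Phi_t^u(x,y^*)$. It follows that $x^*$ is the only minimizer of $\max_y\Phi_t^u$ and that $y^*$ is the only maximizer of $\min_x\Phi_t^u$.

So $u$ is an equilibrium point if and only if $u=z^*$, that is, if and only if $u=T_t(u;u)$. By Lemma~\ref{lem:contraction}, the map $u\mapsto T_t(u;u)$ is also a contraction of $\Z_t$, so there is exactly one such $u$.
\end{proof}

\subsection{A Stochastic Primal-Dual Algorithm}

The stochastic algorithm replaces $G_t(z_t;z_t)$ by an estimate $H_t(z_t)$, such as $g_t(z_t,w_t)$ for one sample $w_t\sim D_t(z_t)$, or a mini-batch average. From a deterministic point $z_0$, it iterates
\begin{equation}\label{eq:alg}
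z_{t+1}=\Pi_t\big(z_t-\eta H_t(z_t)\big).
\end{equation}
Its gradient error is $\xi_t:=H_t(z_t)-G_t(z_t;z_t)$. The errors may be biased and dependent.

\begin{definition}[\textbf{Sub-Weibull Variables}~\cite{VGNA20}]
We write $X\sim\sW(\theta,\nu)$ if $\E|X|^p\le(\nu p^\theta)^p$ for every real $p\ge1$.
\end{definition}

\begin{assumption}[\textbf{Gradient Errors}]\label{a:noise}
There are $\theta,\nu>0$ such that, for each $t$, $\norm{\xi_t}\sim\sW(\theta,\nu_t)$ with $\nu_t\le\nu$.
\end{assumption}

\begin{theorem}[\textbf{Stochastic Tracking}]\label{thm:main}
Let Assumptions~\ref{a:convex}--\ref{a:noise} hold with $\varepsilon L<\gamma$, let $\eta$ and $\alpha$ be as in \eqref{eq:step}, and put
\[
b_t:=\alpha^t\norm{z_0-\bar z_0}+\frac{\Delta}{1-\alpha}.
\]
For every $z_0$ and every $t\ge0$, the iterates \eqref{eq:alg} satisfy the following.
\begin{enumerate}
\item \textbf{Expectation.}
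\begin{equation}\label{eq:mean}
\E\norm{z_t-\bar z_t}\le b_t+\frac{\eta\nu}{1-\alpha}.
\end{equation}
\item \textbf{High Probability.} For every $\delta\in(0,1)$,
\begin{equation}\label{eq:hp}
\mathbb P\Big(\norm{z_t-\bar z_t}\le b_t+K(\theta,\delta)\,\frac{\eta\nu}{1-\alpha}\Big)\ge1-\delta .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The point $z_{t+1}$ is within $\eta\norm{\xi_t}$ of $T_t(z_t;z_t)$. By Lemma~\ref{lem:contraction} and Proposition~\ref{prop:fixed}, the latter is within $\alpha\norm{z_t-\bar z_t}$ of $\bar z_t$, which is within $\Delta$ of $\bar z_{t+1}$. Hence
\[
\norm{z_{t+1}-\bar z_{t+1}}\le\alpha\norm{z_t-\bar z_t}+\Delta+\eta\norm{\xi_t}.
\]
Subtract the identity $b_{t+1}=\alpha b_t+\Delta$. The scaled excess $r_t:=\frac{1-\alpha}{\eta}\max\{\norm{z_t-\bar z_t}-b_t,\,0\}$ then satisfies
\begin{equation}\label{eq:average}
r_0=0,\qquad r_{t+1}\le\alpha r_t+(1-\alpha)\norm{\xi_t}.
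\end{equation}
For $p\ge1$, convexity gives $\E r_{t+1}^p\le\alpha\E r_t^p+(1-\alpha)(\nu p^\theta)^p$. By induction, $\E r_t^p\le(\nu p^\theta)^p$ for all $t$.

Since $\norm{z_t-\bar z_t}\le b_t+\eta r_t/(1-\alpha)$, the case $p=1$ proves \eqref{eq:mean}. For the $p$ that attains $K=K(\theta,\delta)$ in \eqref{eq:K}, Markov's inequality gives $\mathbb P(r_t>\nu K)\le(p^\theta/K)^p=\delta$, which proves \eqref{eq:hp}.
\end{proof}

When all $\xi_t$ vanish, \eqref{eq:average} gives $\norm{z_t-\bar z_t}\le b_t$. This is the bound for the conceptual algorithm in~\cite[Theorem 3.2]{WD23}.

Inequality \eqref{eq:mean} is exactly the published expectation bound. To compare \eqref{eq:hp} with the published high-probability bound, put $s=\theta^{-1}\log(1/\delta)$. Then $p^\theta\delta^{-1/p}=(p\,\ee^{s/p})^\theta$, which is least at $p=\max\{1,s\}$. Therefore
\begin{equation}\label{eq:explicit}
K(\theta,\delta)=
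\begin{cases}
\big(\frac{\ee}{\theta}\log\frac1\delta\big)^{\theta}, & \delta\le\ee^{-\theta},\\[2pt]
1/\delta, & \delta\ge\ee^{-\theta}.
\end{cases}
\end{equation}
Since $\ee^s\le1+\ee s$ on $[0,1]$, in both cases
\[
K(\theta,\delta)\le\Big(1+\frac{\ee}{\theta}\log\frac1\delta\Big)^{\theta}.
\]
The right side is at most $C(\theta,\delta)$ whenever $\theta\le\ee\log(4/\delta)$. In particular, the published bound holds for all $\delta\in(0,1)$ when $\theta\le\ee\log4$, a range that includes sub-Gaussian ($\theta=1/2$) and sub-exponential ($\theta=1$) errors. For any $\theta$ and $\delta\le\ee^{-\theta}$, \eqref{eq:explicit} improves on \eqref{eq:C} by a factor of more than $2^\theta$.

\section{Sharpness on a Quadratic Example}\label{sec:example}

It remains to show that Theorem~\ref{thm:main} misses no pair $(\theta,\delta)$ for which the published statement is true. One step on a static problem is enough.

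\begin{proposition}[\textbf{Optimality of the Confidence Factor}]\label{prop:sharp}
Let $\theta>0$, $\delta\in(0,1)$ and $0\le\lambda<K(\theta,\delta)$. There is an instance satisfying Assumptions~\ref{a:convex}--\ref{a:noise} and $\varepsilon L<\gamma$, with the single-sample estimator and a step size allowed in~\cite{WD23}, for which \eqref{eq:hp} fails at $t=1$ when $K(\theta,\delta)$ is replaced by $\lambda$.
\end{proposition}

\begin{proof}
By \eqref{eq:explicit}, $K$ is continuous in $\delta$, so we can choose $q\in(\delta,1)$ with $M:=K(\theta,q)>\lambda$. Let
\[
f_t(x,y,w)=\tfrac12x^2-\tfrac12y^2-wx,\qquad \X_t=\Y_t=[-M,M],\qquad \dist(w,w')=|w-w'|.
\]
Whatever the decision, let $w$ equal $M$ or $-M$ with probability $q/2$ each, and $0$ otherwise. Then $g_t(z,w)=(x-w,y)$, $\gamma=L=1$, $\varepsilon=0$ and $\bar z_t=0$. Every $\Delta>0$ and every $\eta\in(0,1)$ is admissible. The single-sample error has $\norm{\xi_t}=|w_t|$, and $(\E|w_t|^p)^{1/p}=Mq^{1/p}\le p^\theta$ for all $p\ge1$ by \eqref{eq:K}. So Assumption~\ref{a:noise} holds with $\nu=1$.

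From $z_0=0$ we reach $z_1=(\eta w_0,0)$. Thus $\norm{z_1-\bar z_1}=\eta M$ with probability $q>\delta$, while the proposed bound is $(\Delta+\lambda\eta)/(1-\sqrt{1-\eta})$. As $\eta\uparrow1$ and $\Delta\downarrow0$, the first quantity tends to $M$ and the second to $\lambda<M$. For suitable $\eta$ and $\Delta$, the bound is therefore exceeded with probability greater than $\delta$.
\end{proof}

Consequently, the high-probability statement of~\cite[Theorem 3.3]{WD23} is true for a pair $(\theta,\delta)$ if and only if $K(\theta,\delta)\le C(\theta,\delta)$, and in that case it follows from \eqref{eq:hp}. It fails, for instance, whenever $\theta\ge2\ee\log(2/\delta)$, since then $C\le1<K$.

For a numerical instance, use the same objective on $[-1,1]^2$, with $w=\pm1$ equally likely and $z_0=0$. Take $\nu=1$, $\theta=8$, $\delta=1/2$, $\eta=0.99$ and $\Delta=0.1$. Then $\alpha=0.1$ and $C(8,1/2)<0.63$, so the published bound at $t=1$ is below $0.82$. The error equals $0.99$ with probability one.

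The discrepancy comes from the constant in~\cite[Lemma 3.4]{WD23}. Applied to the constant variable $1$, which is $\sW(\theta,1)$ for every $\theta$, that lemma would give $1\le2\exp(-\theta/(2\ee))$, and this is false for $\theta>\ee\log4$. The equivalence in~\cite[Theorem 2.1]{VGNA20} leaves its constants unspecified and is not affected.

\end{document}
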